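\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{deft}{Definition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal stopping of L\'evy processes via $A$-transform without co-monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the solution of the discounted infinite horizon stopping problem for an arbitrary L\'evy process in $\R^d$ by Boguslavskaya's $A$-transform, with no co-monotonicity condition. The reward $g$ is assumed to lie in the domain of the generator $L$, with a growth bound matched to the moments of the process.

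The transform is built on a new random variable $\eta(x)$, a Wiener--Hopf factor relative to a level set. We give two pointwise conditions on $\eta(x)$ which, under a continuity requirement, make $\{x:\A^{\eta(x)}\{g\}(x)\ge0\}$ the optimal stopping region. We prove that they can always be met, and that an iteration started from $g$ converges to the solution. For every real L\'evy process with discount rate $q$, if $g-Lg/q$ is concave and tends to $-\infty$ at both ends and $\sup g>0$, the two optimal boundaries come from the unique root of one scalar equation built from the Wiener--Hopf factors. A Brownian example shows that the argmax variable originally proposed for $\eta(x)$ can give a suboptimal rule.
\end{abstract}

\tableofcontents

\section{Introduction}

One-sided stopping problems for L\'evy processes are solved in \cite{NS,Surya,MM} through the maximum of the process up to an exponential time. One writes the reward as the average of another function over this maximum, and stops where that function is non-negative. Boguslavskaya \cite{B} proposed to keep this rule for non-monotone rewards. She replaced the maximum by the displacement $\zeta(x)$ from the starting point $x$ to the point of the path where the reward is largest, and undid the average by the $A$-transform. Her Theorem 3.1 states that the rule is optimal if the reward and its transforms are co-monotone.

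That hypothesis is restrictive. Moreover, if it is read as in the two-sided example of \cite{B}, it is not sufficient (Section \ref{sec:counter}). In this paper we change the random variable. The hypothesis can then be removed, in every dimension.

Let $X$ be a L\'evy process in $\R^d$ with $X_0=0$, and let $\mathcal M$ be the set of stopping times of its augmented natural filtration. For $q>0$ we study
\begin{equation}\label{problem}
V^*(x)=\sup_{\tau\in\mathcal M}\E\big(e^{-q\tau}g(x+X_\tau)\big),\qquad S^*=\{x:V^*(x)=g(x)\},
\end{equation}
with payoff zero on $\{\tau=\infty\}$. The reward belongs to the class $\D$ of Section \ref{sec:class}. This class contains all $C^2$ functions which are bounded together with their first two derivatives. Under moment conditions it also contains the polynomials and exponential polynomials of \cite{B}. We write $e_q$ for an independent exponential time of rate $q$.

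The method and the results are as follows.
\begin{itemize}
\item We use only \emph{admissible factors}: the geometrically infinitely divisible convolution factors of $X_{e_q}$. These are exactly the random variables whose $A$-transform is never negative on a stopping region (Proposition \ref{prop:max}).
\item Among them we single out the \emph{ladder factors} of a function $h$ at a point $x$. They are defined by two conditions which generalize the support conditions of the Wiener--Hopf factorization.
\item Put $h(x)=\A^{\eta(x)}\{g\}(x)$ and $S=\{h\ge0\}$. Suppose that $S$ is closed, that $h$ is continuous on $S$, and that $\eta(x)$ is a ladder factor of $h$ at each $x\in S$. Then $S=S^*$, and $V^*$ is the expected maximum of $h^+$ along the path up to $e_q$ (Theorem \ref{main}(i)).
\item Such a family $\eta(x)$ exists for every $X$ and every $g\in\D$. The solution is also the limit of an iteration that starts from the ladder factors of $g$ (Theorem \ref{main}(ii),(iii)).
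\item For $d=1$ and a class of concave rewards, we compute the factors and find both boundaries, with no restriction on the form of the jumps (Theorem \ref{interval}).
\end{itemize}

Beyond the one-sided case, Christensen, Salminen and Ta \cite{CST} and Mordecki and Oli\'u Eguren \cite{MO} proved verification theorems for two-sided solutions. They start from a representation of the reward through extrema of the process, which has to be found separately. Egami and Koike treat general rewards when the jumps are one-sided \cite{EK1}. In \cite{EK2} they give convergent algorithms for strong Feller processes whose points are regular, and for diffusions with convex stopping regions. Moriarty \cite{Mor} approaches multidimensional problems by iterated harmonic envelopes.

The closest general results are the representation theorems of Bank, El Karoui, F\"ollmer and Knispel \cite{BE,BF,EF,FK}. There the stopping region is a level set of an index of Gittins type, defined as an infimum over all stopping times, and the value is an expected supremum of the index. Our function $Q$ below equals this index, and we do not claim these two facts as new. For monotone rewards the index is known to be given by the Wiener--Hopf factors \cite{KM,BF}. We show that for every $g\in\D$ it is given at each point by an exact factorization of $X_{e_q}$, and that these pointwise factorizations characterize it. In particular, our verification theorem asks for no global representation of the reward and no check that the candidate value dominates the reward.

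\section{Definitions}

\subsection{The class of rewards}\label{sec:class}

Put $Z=X_{e_q}$, $Rf(x)=\E f(x+Z)$ and $P_tf(x)=\E f(x+X_t)$. A hat denotes a characteristic function. Note that $\hat Z=q/(q+\Psi)$ has no zeros, where $\Psi$ is the L\'evy exponent of $X$.

Fix a continuous weight $\omega:\R^d\to[1,\infty)$ with
\[
\omega(x+y)\le\omega(x)\omega(y),\qquad \lim_{|x|\to\infty}\omega(x)=\infty,\qquad \E\,\omega(Z)<\infty .
\]
Every $X$ has such a weight, for example a concave function of $|x|$ that grows slowly enough. If the moments allow, one can take $(1+|x|)^p$ or an exponential weight.

Let $\C$ be the space of continuous $f$ with $|f|\le C\omega^\theta$ for some $C$ and some $\theta\in[0,1)$, and let
\[
\D=\{Rf:\ f\in\C\}\subset\C .
\]
A $C^2$ function $\phi$ whose derivatives of order $0,1,2$ lie in $\C$ belongs to $\D$, with $f=\phi-L\phi/q$ and $L$ the generator of $X$. Indeed, $\omega$ is integrable at infinity against the L\'evy measure \cite[Theorem 25.3]{Sato}, so $f\in\C$. The identity $Rf=\phi$ passes from compactly supported truncations of $\phi$ to $\phi$ by dominated convergence.

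We shall use the bound
\begin{equation}\label{supomega}
\E\sup_{t\le e_q}\omega(X_t)<\infty .
\end{equation}
To prove it, choose $C$ with $\Prob(\omega(-Z)\le C)\ge1/2$. Let $T$ be the first time $\omega(X_t)$ exceeds $s$. Since $\omega(X_T)\le\omega(Z)\omega(X_T-Z)$, the strong Markov property gives $\Prob(T<e_q)\le2\Prob(C\omega(Z)\ge s)$. Now integrate in $s$. It follows from (\ref{supomega}) that $\sup_t e^{-qt}\omega(X_t)$ and $\Omega:=\sup_{t\le1}\omega(X_t)$ are integrable.

For $\phi=Rf\in\D$ and $\tau\in\mathcal M$, the strong Markov property also gives Dynkin's formula
\begin{equation}\label{dynkin}
\phi(x)-\E\big(e^{-q\tau}\phi(x+X_\tau)\big)=\E\big(f(x+Z);\,e_q<\tau\big).
\end{equation}
Taking exit times of small balls, we see that $\phi$ determines $f$.

\subsection{Admissible factors and $A$-transform}

\begin{deft}
A random vector $\nu$ is an \emph{admissible factor} if
\begin{itemize}
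\item[(F1)] $Z\overset{d}{=}\nu+\xi$ for some $\xi$ independent of $\nu$, called the \emph{cofactor};
\item[(F2)] $\nu\overset{d}{=}Y_{e_1}$ for some L\'evy process $Y$; equivalently, $\hat\nu=1/(1+\Phi)$ for a L\'evy exponent $\Phi$.
\end{itemize}
We identify factors with their laws, and denote the set of admissible factors by $\W$. For $\nu\in\W$ and $\phi=Rf\in\D$ we put
\[
\A^\nu\{\phi\}(y)=\E f(y+\xi).
\]
\end{deft}

Condition (F2) is geometric infinite divisibility \cite{KMM}. The set $\W$ does not depend on the reward, and $\nu$ determines the law of $\xi$.

The transform is linear, preserves constants, and satisfies $\E\A^\nu\{\phi\}(y+\nu)=\phi(y)$. It maps an exponential $e^{\langle u,y\rangle}$ in $\C$, with $u$ real or imaginary, to $e^{\langle u,y\rangle}/\E e^{\langle u,\nu\rangle}$. It is therefore the transform of \cite{B}, written so that no inverse Laplace transform is needed. It maps monomials to Appell polynomials. For instance, if $d=1$ and $y^2\in\C$,
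\begin{equation}\label{square}
\A^\nu\{y^2\}(y)=(y-\E\nu)^2-\operatorname{Var}\nu .
\end{equation}

Let $\sigma_r=\inf\{t:|Y_t|>r\}$. Dynkin's formula for $Y$, with discount rate $1$, reads
\begin{equation}\label{local}
\frac{\phi(x)-\E\big(e^{-\sigma_r}\phi(x+Y_{\sigma_r})\big)}{1-\E e^{-\sigma_r}}
=\E\big(\A^\nu\{\phi\}(x+Y_{e_1})\,\big|\,e_1<\sigma_r\big)\xrightarrow[r\downarrow0]{}\A^\nu\{\phi\}(x).
\end{equation}

Both $0$ and $Z$ are admissible, with $\A^0\{\phi\}=\phi$ and $\A^Z\{\phi\}=f$. Every stopping time $\tau>0$ also gives an admissible factor, by a classical renewal argument (compare \cite{Green}). Put
\[
\mu(dy)=\E(e^{-q\tau};X_\tau\in dy),\qquad p=\mu(\R^d)<1,
\]
and let $\xi_\tau$ have the law of $Z$ given $e_q<\tau$. Then $\hat Z=(1-p)\hat\xi_\tau+\hat\mu\hat Z$. Hence $\hat\nu_\tau=(1-p)/(1-\hat\mu)$ defines a compound geometric factor $\nu_\tau$ with cofactor $\xi_\tau$. It satisfies (F2) with the compound Poisson exponent $\Phi=(p-\hat\mu)/(1-p)$. By (\ref{dynkin}),
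\begin{equation}\label{renewal}
\A^{\nu_\tau}\{\phi\}(x)=\frac{\phi(x)-\E\big(e^{-q\tau}\phi(x+X_\tau)\big)}{1-\E e^{-q\tau}} .
\end{equation}

\subsection{Ladder factors}

\begin{deft}
An admissible factor $\nu$ with cofactor $\xi$ is a \emph{ladder factor} of a function $h$ at a point $x$ if
\begin{itemize}
\item[(L1)] $h(x+\xi)\le h(x)$ almost surely;
\item[(L2)] $\A^\nu\{\phi\}(x)\ge\phi(x)$ for every $\phi\in\D$ such that $\phi\le\phi(x)$ on $\{h\ge h(x)\}$.
\end{itemize}
\end{deft}

Condition (L1) says that the cofactor moves down the levels of $h$. By (\ref{local}), condition (L2) is a positive maximum principle. It says that $x+Y$ starts by moving up the levels of $h$.

For continuous $h$, let
\begin{equation}\label{canonical}
\tau(\varepsilon)=\inf\{t:\ h(x+X_t)\ge h(x)+\varepsilon\}.
\end{equation}
We call any weak limit point of $\nu_{\tau(\varepsilon)}$, as $\varepsilon\downarrow0$, a \emph{canonical} ladder factor of $h$ at $x$. Lemma \ref{exist} justifies the name. Its cofactor may be thought of as the displacement of the path \emph{after} the maximum of $h$, given that this maximum is reached at $x$, as in Millar's decomposition \cite{Millar}. So we first take the displacement after the argmax, and then divide its law out of the law of $Z$. In \cite{B} the displacement \emph{before} the argmax is used instead.

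\section{Main results}

From now on $g=Rf\in\D$ is fixed, with $|f|\le C\omega^\theta$.

\subsection{The candidate solution}

Given a family $\eta=(\eta(x))_{x\in\R^d}$ of admissible factors, put
\[
h(x)=\A^{\eta(x)}\{g\}(x),\qquad S=\{x:h(x)\ge0\}.
\]

\begin{deft}
The family $\eta$ is \emph{consistent} if $S$ is closed, the restriction of $h$ to $S$ is continuous, and $\eta(x)$ is a ladder factor of $h$ at $x$ for every $x\in S$.
\end{deft}

Outside $S$, any admissible factor with a negative transform will do. A consistent family gives the candidates
\[
\tau^+=\inf\{t\ge0:x+X_t\in S\},\qquad V(x)=\E\sup_{t\le e_q}h^+(x+X_t).
\]
We shall compare $h$ with the lower envelope of all the transforms,
\[
Q(x)=\inf_{\nu\in\W}\A^\nu\{g\}(x).
\]

\subsection{Auxiliary lemmas}

\begin{lemma}\label{compact}
The set $\W$ is weakly compact, and $\sup_{\nu\in\W}\E\,\omega(\xi)<\infty$. For each $\phi\in\D$ the map $(\nu,x)\mapsto\A^\nu\{\phi\}(x)$ is continuous. The functions $\A^\nu\{g\}$, $\nu\in\W$, are equicontinuous on compact sets and bounded in modulus by a common multiple of $\omega^\theta$. In particular, $Q$ is continuous.
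\end{lemma}

\begin{proof}
We have $\hat\xi=\hat Z(1+\Phi)$ and $\operatorname{Re}\Phi\ge0$. Hence
\[
1+|\Phi(u)|^2\le|1+\Phi(u)|^2\le|\hat Z(u)|^{-2}.
\]
So $\Phi(u)\to0$ as $u\to0$, uniformly over $\W$. Both the factors and the cofactors therefore form tight families.

Let $\nu_n\in\W$ converge weakly to $\nu$. Any limit point $\xi$ of the cofactors satisfies $\hat\nu\hat\xi=\hat Z$. Thus $\hat\nu$ has no zeros, and the cofactors converge. The exponents $\Phi_n$ converge to the continuous function $1/\hat\nu-1$, which is a L\'evy exponent by the continuity theorem. So $\W$ is compact and the cofactor depends continuously on the factor.

Choose $r$ with $\Prob(|\nu|\le r)\ge1/2$ for all $\nu\in\W$. From $\omega(\xi)\le\omega(\nu+\xi)\omega(-\nu)$ and independence,
\[
\E\,\omega(\xi)\le2\,\E\,\omega(Z)\max_{|y|\le r}\omega(y).
\]
Hence every power of $\omega(\xi)$ with exponent below $1$ is uniformly integrable over $\W$. This gives the joint continuity and the bound. Equicontinuity follows from compactness.
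\end{proof}

\begin{lemma}\label{exist}
A continuous function $h$ has a canonical ladder factor at every point, and every canonical ladder factor satisfies (L1) and (L2).
\end{lemma}

\begin{proof}
We have $\tau(\varepsilon)>0$, and limit points exist by Lemma \ref{compact}. For $\varepsilon\le\varepsilon'$ the variable $x+\xi_{\tau(\varepsilon)}$ lies in the closed set $\{h\le h(x)+\varepsilon'\}$. This gives (L1) in the limit. If $\phi$ is as in (L2), then $\phi(x+X_{\tau(\varepsilon)})\le\phi(x)$ on $\{\tau(\varepsilon)<\infty\}$. By (\ref{renewal}), $\A^{\nu_{\tau(\varepsilon)}}\{\phi\}(x)\ge\phi(x)$. Lemma \ref{compact} lets us pass to the limit.
\end{proof}

Following Whittle \cite{Whittle}, we embed (\ref{problem}) in the family of problems with rewards $g-c$, $c\in\R$. By (\ref{dynkin}), their value functions are
\[
V_c(x)=\sup_{\tau\in\mathcal M}\E\big(f(x+Z)-c;\ \tau<e_q\big).
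\]
Thus $V_0=V^*$ and $0\le V_c\le R(f-c)^+$. Also
\[
|V_c(x)-V_{c'}(x')|\le|c-c'|+\E|f(x+Z)-f(x'+Z)|,
\]
so $V_c\in\C$. Let $D_c=\{V_c=g-c\}$, a closed set, and let $T_c(x)$ be the first entry time of $x+X$ into $D_c$.

We use the following standard fact \cite[Chapter 3]{Shir}, \cite[Section 2]{PS}. Suppose that the reward and the value function are continuous, and that the discounted reward process has integrable supremum in modulus and tends to zero. Then the discounted value process is a supermartingale, and the first entry time into the set where value and reward agree is optimal. By (\ref{supomega}) and $\theta<1$, this applies to $g-c$. So $T_c(x)$ is optimal for $V_c(x)$.

The function $V_c$ need not lie in $\D$, so we regularize it. For $0<t\le1$ put
\[
m_c^t=\frac{V_c-e^{-qt}P_tV_c}{qt}\in\C,\qquad V_c^t=Rm_c^t=\frac1t\int_0^te^{-qs}P_sV_c\,ds\in\D .
\]
Then $V^t_c(x)$ is $1$-Lipschitz in $c$, and $V_c^t\to V_c$ pointwise as $t\downarrow0$. The next estimate is of Lewy--Stampacchia type.

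\begin{lemma}\label{LS}
For $0<t\le1$,
\[
0\le m_c^t(y)\le\E\Big(\sup_{s\le1}|f(y+X_s)-c|;\ T_c(y)\le t\Big).
\]
\end{lemma}

\begin{proof}
The lower bound is the supermartingale property. With $T=T_c(y)$ we have
\[
V_c(y)=\E\int_T^{T\vee t}qe^{-qs}\big(f(y+X_s)-c\big)\,ds+\E\Big(e^{-q(T\vee t)}(g-c)(y+X_{T\vee t})\Big).
\]
Since $g-c\le V_c$, optional sampling bounds the last term by $e^{-qt}P_tV_c(y)$. The upper bound follows.
\end{proof}

\begin{lemma}\label{sign}
For every $c$ we have $D_c=\{Q\ge c\}$. If $x\notin D_c$ and $\tau=T_c(x)$, then $\A^{\nu_\tau}\{g\}(x)<c$. Moreover,
\begin{equation}\label{value}
V^*(x)=\E\sup_{t\le e_q}Q^+(x+X_t).
\end{equation}
\end{lemma}

\begin{proof}
If $x\notin D_c$, then $\tau>0$ and $\E(e^{-q\tau}(g-c)(x+X_\tau))>g(x)-c$. By (\ref{renewal}), $Q(x)\le\A^{\nu_\tau}\{g\}(x)<c$.

Let $x\in D_c$ and $\nu\in\W$. Since $m^t_c\ge0$, we have $\A^\nu\{V_c^t\}\ge0$. The equality in (\ref{local}) then gives $V^t_c(x)\ge\E(e^{-\sigma_r}V^t_c(x+Y_{\sigma_r}))$. By Fatou's lemma,
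\[
g(x)-c=V_c(x)\ge\E\big(e^{-\sigma_r}V_c(x+Y_{\sigma_r})\big)\ge\E\big(e^{-\sigma_r}(g-c)(x+Y_{\sigma_r})\big).
\]
The limit in (\ref{local}), for $\phi=g-c$, yields $\A^\nu\{g\}(x)\ge c$. Hence $Q(x)\ge c$.

The last step is the usual one for Gittins indices. The function $c\mapsto V_c(x)$ is convex and tends to $0$ as $c\to\infty$. Since $T_c(x)$ is optimal, $-\Prob(T_c(x)<e_q)$ is a subgradient at $c$. So $V^*(x)=\int_0^\infty\Prob(T_c(x)<e_q)\,dc$. With $\Gamma=\sup_{t\le e_q}Q(x+X_t)$, the integrand lies between $\Prob(\Gamma>c)$ and $\Prob(\Gamma\ge c)$. This proves (\ref{value}).
\end{proof}

The main step is a comparison principle. To state it, fix $\theta'\in(\theta,1)$ and put $\psi=C_0R(\omega^{\theta'})\in\D$. We have $\E\,\omega^{\theta'}(x+\xi)\ge\omega^{\theta'}(x)\,\E\,\omega^{-\theta'}(-\xi)$, and the cofactors are tight. So we can choose $C_0$ with
\begin{equation}\label{psi}
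\A^\nu\{\psi\}\ge\omega^{\theta'}\quad\text{for all }\nu\in\W .
\end{equation}
The case $\nu=0$ gives $\psi\ge\omega^{\theta'}$.

\begin{lemma}\label{comparison}
Let $h$ be a function with $Q\le h\le C\omega^\theta$ for some $C$. Suppose that $S=\{h\ge0\}$ is closed and that the restriction of $h$ to $S$ is continuous. Let $\kappa\ge0$, and suppose that at each $x\in S$ there is a ladder factor $\eta(x)$ of $h$ with
\begin{equation}\label{defect}
\A^{\eta(x)}\{g\}(x)\ge h(x)-\kappa\,\omega^{\theta'}(x).
\end{equation}
Then
\begin{equation}\label{concl}
V_{h(x)}(x)\le g(x)-h(x)+\kappa\psi(x)\qquad\text{for all }x\in S.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $S\ne\emptyset$. We may also assume $\kappa>0$, since the case $\kappa=0$ then follows in the limit. Fix $\varepsilon>0$, and for $0<t\le1$ consider the continuous function
\[
F_t(x)=V^t_{h(x)+\varepsilon}(x)-g(x)+h(x)-\kappa\psi(x),\qquad x\in S .
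\]
Uniformly in $t$ we have $-g-\kappa\psi\le F_t\le C'\omega^\theta-\kappa\omega^{\theta'}$. So $F_t$ attains its maximum at a point $x_t$, and these points lie in a fixed compact subset of $S$. In particular the levels $c_t=h(x_t)+\varepsilon$ are bounded.

Freeze the level at $c_t$, and put
\[
\phi=V^t_{c_t}-g+h(x_t)-\kappa\psi\in\D .
\]
If $h(y)\ge h(x_t)$, then $y\in S$. Since $V_c^t(y)+c$ is non-decreasing in $c$,
\[
\phi(y)\le F_t(y)\le F_t(x_t)=\phi(x_t).
\]
Thus (L2) applies to $\phi$ at $x_t$. Let $\xi_t$ be the cofactor of $\eta(x_t)$. Using (\ref{defect}) and (\ref{psi}), we get
\begin{equation}\label{key}
\max_SF_t=\phi(x_t)\le\A^{\eta(x_t)}\{\phi\}(x_t)\le\E\,m^t_{c_t}(x_t+\xi_t).
\end{equation}

We claim that the right side tends to $0$ as $t\downarrow0$. By (L1) and $Q\le h$,
\begin{equation}\label{below}
Q(x_t+\xi_t)\le c_t-\varepsilon\quad\text{almost surely}.
\end{equation}
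By Lemma \ref{LS}, with a constant independent of $t$ and $y$,
\begin{equation}\label{mbound}
m^t_{c_t}(y)\le C''\omega^\theta(y)\,\E\big(\Omega;\ T_{c_t}(y)\le t\big).
\end{equation}
Fix $N$, and choose $\rho>0$ such that $|Q(y')-Q(y)|<\varepsilon$ whenever $|y|\le N$ and $|y'-y|\le\rho$. Recall that $D_{c_t}=\{Q\ge c_t\}$. So if $|y|\le N$ and $Q(y)\le c_t-\varepsilon$, the event $T_{c_t}(y)\le t$ forces $\sup_{s\le t}|X_s|>\rho$. By (\ref{below}) and (\ref{mbound}), the contribution of $\{|x_t+\xi_t|\le N\}$ to (\ref{key}) is at most a constant times
\[
\E\Big(\Omega;\ \sup_{s\le t}|X_s|>\rho\Big),
\]
which tends to $0$. By (\ref{mbound}) and Lemma \ref{compact}, the contribution of $\{|x_t+\xi_t|>N\}$ tends to $0$ as $N\to\infty$, uniformly in $t$. This proves the claim.

Hence $\lim_{t\downarrow0}F_t(x)\le0$ for every $x\in S$. Letting $\varepsilon\downarrow0$ gives (\ref{concl}).
\end{proof}

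\subsection{The main theorem}

\begin{theorem}\label{main}
Let $X$ be any L\'evy process in $\R^d$, let $q>0$, and let $g\in\D$.
\begin{itemize}
\item[(i)] For every consistent family, $S=S^*$, the time $\tau^+$ is optimal in (\ref{problem}), and $V=V^*$. Moreover $h=Q$ on $S$.
\item[(ii)] A consistent family exists. In fact, any choice of canonical ladder factors $\eta(x)$ of $Q$ is consistent, and satisfies
\[
\A^{\eta(x)}\{g\}(x)=Q(x)=\min_{\nu\in\W}\A^\nu\{g\}(x)\qquad\text{for all }x .
\]
\item[(iii)] Put $h_0=g$. Given $h_n$, choose any ladder factor $\eta_n(x)$ of $h_n$ at each $x$, and put
\[
h_{n+1}(y)=\min\Big\{h_n(y),\ \inf_{x\in\R^d}\A^{\eta_n(x)}\{g\}(y)\Big\}.
\]
Then each $h_n$ is continuous, $h_n\downarrow Q$ locally uniformly, and the sets $S_n=\{h_n\ge0\}$ decrease to $S^*$. The first entry time $\tau_n$ of $x+X$ into $S_n$ satisfies
\[
0\le V^*(x)-\E\big(e^{-q\tau_n}g(x+X_{\tau_n})\big)\le\kappa_n\psi(x),\qquad
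\kappa_n:=\sup\frac{h_n-h_{n+1}}{\omega^{\theta'}}\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) By the definition of $Q$ and Lemma \ref{compact}, $Q\le h\le C\omega^\theta$. Lemma \ref{comparison} with $\kappa=0$ shows that each $x\in S$ lies in $D_{h(x)}$. By Lemma \ref{sign}, $Q(x)\ge h(x)$. So $h=Q$ on $S$, while $Q\le h<0$ outside $S$. Hence $S=\{Q\ge0\}=D_0=S^*$ and $\tau^+=T_0(x)$. Also $h^+=Q^+$, so $V=V^*$ by (\ref{value}).

(ii) For the function $Q$, the time (\ref{canonical}) is $T_c(x)$ with $c=Q(x)+\varepsilon$. By Lemma \ref{sign},
\[
Q(x)\le\A^{\nu_{\tau(\varepsilon)}}\{g\}(x)<Q(x)+\varepsilon .
\]
So every limit point $\eta(x)$ satisfies $\A^{\eta(x)}\{g\}(x)=Q(x)$. Thus $h=Q$ is continuous, and the family is consistent by Lemma \ref{exist}.

(iii) Each $h_n$ is the infimum of $\A^\nu\{g\}$ over a subset of $\W$. By Lemma \ref{compact}, the $h_n$ are equicontinuous on compact sets and $|h_n|\le C\omega^\theta$. In particular the iteration is well defined, by Lemma \ref{exist}. The sequence decreases locally uniformly to some $h_\infty\ge Q$. Since $\theta<\theta'$, it follows that $\kappa_n\to0$.

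We have $\A^{\eta_n(x)}\{g\}(x)\ge h_{n+1}(x)$, so (\ref{defect}) holds for $h_n$ with $\kappa=\kappa_n$ at every point. Adding a constant to $g$ adds the same constant to $Q$ and $h_n$, and changes neither the ladder factors nor $\psi$. Lemma \ref{comparison}, applied with arbitrarily large added constants, therefore gives
\begin{equation}\label{iter}
V_{h_n(x)}(x)+h_n(x)\le g(x)+\kappa_n\psi(x)\qquad\text{for all }x\in\R^d .
\end{equation}
Letting $n\to\infty$ we find $x\in D_{h_\infty(x)}$. So $h_\infty=Q$, and $S_n\downarrow S^*$.

Since $V_c+c$ is non-decreasing in $c$, (\ref{iter}) gives $V^*\le g+\kappa_n\psi$ on the closed set $S_n$. As $\tau_n\le T_0(x)$, optional sampling and the optimality of $T_0(x)$ yield
\[
V^*(x)=\E\big(e^{-q\tau_n}V^*(x+X_{\tau_n})\big)\le\E\big(e^{-q\tau_n}(g+\kappa_n\psi)(x+X_{\tau_n})\big).
\]
Finally, $\E(e^{-q\tau_n}\psi(x+X_{\tau_n}))\le\psi(x)$ by (\ref{dynkin}).
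\end{proof}

Co-monotonicity now describes the case in which the ladder factors of $g$ itself already solve the problem. This gives a corrected form of \cite[Theorem 3.1]{B}.

\begin{cor}\label{comon}
Let $g\in\D$, and let $\eta(x)$ be a ladder factor of $g$ at each $x$. Suppose that $S$ is closed and the restriction of $h$ to $S$ is continuous. Suppose also that, for every $x\in S$,
\[
\{g\le g(x)\}\subset\{h\le h(x)\},\qquad\{g\ge g(x)\}\subset\{h\ge h(x)\}.
\]
Then $S=S^*$, $\tau^+$ is optimal, and $V=V^*$.
\end{cor}

\begin{proof}
The first inclusion carries (L1) from $g$ to $h$, and the second carries (L2). So the family is consistent.
\end{proof}

Any Borel reward $G$ with $g\le G\le V^*$ has value function $V^*$, and $\tau^+$ is optimal for it. In particular the theorem also solves the problem for $G=g^+$, which may have kinks.

\section{Properties of admissible factors}

\subsection{The class $\W$ cannot be enlarged}

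Let $\nu$ be any random vector. For a real trigonometric polynomial $k$, with arbitrary frequencies, put $g_k(y)=\E k(y+\nu)$. Then $k$ plays the role of the $A$-transform of $g_k$ with respect to $\nu$.

\begin{prop}\label{prop:max}
The vector $\nu$ is admissible if and only if, for every such $k$, we have $k\ge0$ on the optimal stopping region of $g_k$.
\end{prop}

\begin{proof}
If $\nu\in\W$, then $k=\A^\nu\{g_k\}$, and Lemma \ref{sign} applies.

Suppose that $\nu\notin\W$. For $\nu'\in\W$ consider the linear functional
\[
l_{\nu'}(k)=\A^{\nu'}\{g_k\}(0)-k(0).
\]
Its complex extension takes the value $\hat\nu(u)/\hat\nu'(u)-1$ on $e^{i\langle u,\cdot\rangle}$, so it is not zero. By Lemma \ref{compact}, these functionals form a compact set for pointwise convergence.

This set is also convex. Indeed, $l_{\nu'}$ is affine in the law of the cofactor. The cofactor laws form a convex set, because their characteristic functions $\hat Z(1+\Phi)$ are affine in the L\'evy exponent $\Phi$.

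By the separation theorem there is a $k$ with $\min_{\nu'}l_{\nu'}(k)>0$. For the reward $g_k$ this says $Q(0)>k(0)$. Subtracting a constant from $k$, we get $Q(0)=0>k(0)$. Then $0$ is a stopping point for $g_k$ at which $k$ is negative.
\end{proof}

\subsection{Both ladder conditions are needed}

The family $\eta\equiv Z$ always satisfies (L1), and gives $S=\{f\ge0\}$. The family $\eta\equiv0$ always satisfies (L2), and gives $S=\{g\ge0\}$. In the example of Section \ref{sec:counter}, both sets differ from $S^*$.

\section{Examples of ladder factors}

In the rest of the paper $d=1$, $M=\sup_{t\le e_q}X_t$ and $I=\inf_{t\le e_q}X_t$.

\subsection{Half-lines}\label{sec:half}

We use the Wiener--Hopf factorization in the following form \cite[Chapter 6]{Kyp}. The variable $Z-M$ is independent of $M$ and has the law of $I$. Moreover $M\overset{d}{=}H_{e_1}$ for a subordinator $H$, whose L\'evy measure we denote by $\Lambda$.

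Thus $M$ is admissible, with cofactor $I$. Suppose that $h\le h(x)$ to the left of $x$ and $h\ge h(x)$ to the right. Then $M$ is a ladder factor of $h$ at $x$. Condition (L1) holds because $I\le0$, and (L2) follows from (\ref{local}) because $H\ge0$.

\subsection{Bounded intervals}

At the left end of an interval of length $\ell$, we must correct for the jumps of $H$ that pass over the interval. For $y\ge\ell$ let $T^y$ be the first entry time of $y+X$ into $(0,\ell)$. Define a finite measure on $[0,\ell]$ by
\[
\pi_\ell(dz)=\int_{[\ell,\infty)}\Lambda(dy)\,\E\big(e^{-qT^y};\ y+X_{T^y}\in dz\big),
\]
and for $\phi\in\D$ put
\begin{equation}\label{Bl}
B_\ell\{\phi\}(x)=\A^M\{\phi\}(x)+\int_{[\ell,\infty)}\phi(x+y)\,\Lambda(dy)-\int\phi(x+z)\,\pi_\ell(dz).
\end{equation}
Here $\int_{[\ell,\infty)}\omega\,d\Lambda<\infty$ for all $\ell>0$, by (\ref{supomega}) and \cite[Theorem 25.3]{Sato}. The constant $B_\ell\{1\}$ is at least $1$.

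\begin{lemma}\label{intfactor}
Let $\tau$ be the first entry time of $X$ into $[\alpha,\ell-\beta]$. As $\alpha,\beta\downarrow0$, the factor $\nu_\tau$ converges to an admissible factor $\eta^+_\ell$, and
\[
\A^{\eta_\ell^+}\{\phi\}=B_\ell\{\phi\}/B_\ell\{1\}\qquad\text{for all }\phi\in\D .
\]
\end{lemma}

\begin{proof}
Let $\phi=Rk$ and $\alpha+\beta<\ell/2$. Put $\sigma=\inf\{t:X_t\ge\alpha\}$, so that $\sigma\le\tau$. By quasi-left-continuity, $\{e_q<\sigma\}=\{M<\alpha\}$ almost surely.

Let $\mu(dv)=\E(e^{-q\sigma};X_\sigma\in dv)$. By the strong Markov property, the convolution of $\mu$ with the law of $M$ equals $\Prob(M\in\cdot\,,M\ge\alpha)$. The same is true if $(X,q)$ is replaced by $(H,1)$. Since $\hat M$ has no zeros, $\mu$ is the same for both processes. The compensation formula for $H$ then gives
\[
\mu(dv)=\E\big(\Lambda(dv-M);\,M<\alpha\big)\qquad\text{on }(\alpha,\infty).
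\]

Let $G(v)$ be the expectation of $k(x+v+Z)$ on the event that $v+X$ avoids $[\alpha,\ell-\beta]$ up to time $e_q$. It vanishes for $v$ in that interval. Splitting at $\sigma$, we obtain
\begin{align*}
\E\big(k(x+Z);\,e_q<\tau\big)&=\E\big(K(M);\,M<\alpha\big),\\
K(z)&=\A^M\{\phi\}(x+z)+\int_{\{y>\ell-\beta-z\}}G(z+y)\,\Lambda(dy).
\end{align*}

Now let $\alpha,\beta\downarrow0$, with $z\in[0,\alpha)$ varying arbitrarily. The intervals $[\alpha-z,\ell-\beta-z]$ lie in $(0,\ell)$ and eventually contain any given compact subset of it. So for $y\ge\ell$ the entry times of $y+X$ into them converge to $T^y$. The integrand in $K(z)$, with its indicator, therefore tends to
\[
\mathbf 1_{\{y\ge\ell\}}\,\E\big(k(x+y+Z);\,e_q<T^y\big).
\]
It is dominated by a multiple of $\omega(y)\mathbf 1_{\{y>\ell/2\}}$. By (\ref{dynkin}), $K(z)\to B_\ell\{\phi\}(x)$, uniformly in $z\in[0,\alpha)$.

Dividing by the same expression for $k=1$ gives $\A^{\nu_\tau}\{\phi\}(x)\to B_\ell\{\phi\}(x)/B_\ell\{1\}$. Limit points of $\nu_\tau$ exist in $\W$ by Lemma \ref{compact}. Taking trigonometric $\phi$ shows that there is only one.
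\end{proof}

We define $\eta_\ell^-$ as minus the factor $\eta^+_\ell$ of the process $-X$.

The measure $\pi_\ell$ is computed from the laws of $M$ and $I$ alone. Start with $\Lambda$ restricted to $[\ell,\infty)$, and apply the discounted law of first passage below $\ell$. Keep the mass that lands above $0$. To the rest, apply the discounted law of first passage above $0$, and keep the mass that lands below $\ell$. Continue in this way. A path crosses the interval only finitely often in bounded time, so the retained masses sum to $\pi_\ell$. The first passage laws are determined by $M$ and $I$ as in the proof above. Series of this kind appear, for example, in \cite{DWW}.

\section{Known examples revisited}

\subsection{One-sided problems}

Let $g\in\D$. Suppose that $\A^M\{g\}$ is negative on $(-\infty,x^*)$, and non-negative and non-decreasing on $[x^*,\infty)$. By Section \ref{sec:half}, the constant family $\eta\equiv M$ is consistent. Theorem \ref{main}(i) gives
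\[
S^*=[x^*,\infty),\qquad V^*(x)=\E\big[\A^M\{g\}(x+M)\big]^+ .
\]
This is the averaging rule of \cite{NS,Surya,MM}.

\subsection{Brownian motion and the argmax variable}\label{sec:counter}

Let $X$ be a standard Brownian motion, $q=1/2$ and $g(x)=x^2$. Then $f(x)=x^2-2$.

For the function $g$, the time (\ref{canonical}) is the exit time of $x+X$ from $(-r,r)$, where $r^2=x^2+\varepsilon$. Its discount factor has mean $\cosh x/\cosh r$. By (\ref{renewal}), the canonical ladder factors of $g$ give
\[
h(x)=\lim_{r\downarrow|x|}\frac{x^2\cosh r-r^2\cosh x}{\cosh r-\cosh x}=x^2-2x\coth x .
\]
This function is even, and $h'(x)=2\coth x\,(x\coth x-1)>0$ for $x>0$. Corollary \ref{comon} yields the classical answer
\[
S^*=\{|x|\ge b\},\qquad b\tanh b=2,\quad b\approx2.065 .
\]

Now take the variable $\zeta(x)$ of \cite{B}. Here $x+\zeta(x)$ is the point of largest modulus visited before $e_q$. By symmetry let $x\ge0$. For $r>x$, the path leaves $(-r,r)$ at $\pm r$ before $e_q$ with probability $\sinh(r\pm x)/\sinh2r$. From there it is killed before its modulus reaches $r+\delta$ with probability $\delta\tanh r+O(\delta^2)$. The probability that it visits $\mp r$ as well before being so killed is $O(\delta^2)$. Hence $x+\zeta(x)$ has density $\sinh(r\pm x)/(2\cosh^2r)$ at $\pm r$.

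With $J=\int_x^\infty r\,dr/\cosh r$, the mean and variance of $\zeta(x)$ are therefore
\[
m=J\sinh x-x,\qquad v=x^2+2J\cosh x-J^2\sinh^2x .
\]
The transform of \cite{B} is $\A^{\zeta(x)}\{g\}(y)=(y-m)^2-v$. Since $J\le2(x+1)e^{-x}$, we have $J\sinh x\le x+1$, and so
\[
v-m^2=2J\big(\cosh x+x\sinh x-J\sinh^2x\big)\ge2Je^{-x}>0 .
\]
The set where the transform is non-negative thus consists of two half-lines, one on each side of $0$. On the left one both $g$ and the transform decrease, and on the right one both increase. Co-monotonicity is not defined in \cite{B}, but this is the sense in which it is used in the two-sided example there.

Take $x=2.1$, which is an interior point of $S^*$. The alternating series
\[
J=2\sum_{j\ge0}(-1)^je^{-(2j+1)x}\Big(\frac{x}{2j+1}+\frac1{(2j+1)^2}\Big)
\]
gives $0.756<J<0.757$. Hence $(x-m)^2<1.35$ and $v>1.40$, so $\A^{\zeta(x)}\{g\}(x)<0$. By continuity, the rule of \cite{B} does not stop before the exit time $\sigma$ from a small interval around $x$, on which $V^*=g$ and $f>0$. By (\ref{dynkin}), its payoff is at most
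\[
\E\big(e^{-q\sigma}V^*(x+X_\sigma)\big)=\E\big(e^{-q\sigma}g(x+X_\sigma)\big)<g(x).
\]
So that rule is not optimal.

\section{New example. Stopping on an interval}

In this example the process may jump over the stopping region in both directions, any number of times. Interval stopping regions were studied for put and call options with negative discount rates in \cite{DPT}. The convexity argument at the start of the proof is standard; compare \cite[Appendix A]{EK2}.

\begin{theorem}\label{interval}
Let $X$ be any real L\'evy process and $g=Rf\in\D$. Suppose that $f$ is concave, $f(x)\to-\infty$ as $|x|\to\infty$, and $\sup g>0$. Then for each $\ell>0$ the functions $\A^{\eta_\ell^\pm}\{g\}$ have exactly two zeros each. Let $a(\ell)$ be the smaller zero of $\A^{\eta_\ell^+}\{g\}$, and let $b(\ell)$ be the larger zero of $\A^{\eta^-_\ell}\{g\}$. The equation
\[
b(\ell)-a(\ell)=\ell
\]
has exactly one solution $\ell^*>0$, and
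\[
S^*=[a(\ell^*),b(\ell^*)]=\Big[\max_{\ell>0}a(\ell),\ \min_{\ell>0}b(\ell)\Big].
\]
\end{theorem}

\begin{proof}
Each function $\A^\nu\{g\}=\E f(\cdot+\xi)$, including $g$, is concave and tends to $-\infty$ at both ends. Let $x_0$ maximize $g$. By (\ref{local}), $\A^\nu\{g\}(x_0)\ge g(x_0)>0$. So each $\A^\nu\{g\}$ has exactly one zero on each side of $x_0$.

The envelope $Q$ is finite and concave, with $Q\le g$ and $Q(x_0)=g(x_0)$. Hence for $c<g(x_0)$ we have $D_c=[a_c,b_c]$, where $a_c<x_0<b_c$ and $Q(a_c)=Q(b_c)=c$. The endpoints are continuous in $c$, with $a_c$ strictly increasing and $b_c$ strictly decreasing. Also $b_c-a_c\to\infty$ as $c\to-\infty$.

Put $\ell=b_c-a_c$. By Lemma \ref{intfactor}, the canonical ladder factors of $Q$ at $a_c$ and $b_c$ are $\eta^+_\ell$ and $\eta_\ell^-$. Theorem \ref{main}(ii) gives
\begin{equation}\label{ends}
\A^{\eta^+_\ell}\{g\}(a_c)=c=\A^{\eta^-_\ell}\{g\}(b_c).
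\end{equation}
Take $c=0$ and $\ell^*=b_0-a_0$. Then $a(\ell^*)=a_0$ and $b(\ell^*)=b_0$, so $\ell^*$ is a solution and $S^*=[a(\ell^*),b(\ell^*)]$.

For every $\ell$, both transforms are non-negative on $S^*$. Hence $a(\ell)\le a_0$ and $b(\ell)\ge b_0$. This gives the second formula for $S^*$, and shows that $b(\ell)-a(\ell)\ge\ell^*>\ell$ when $\ell<\ell^*$.

If $\ell>\ell^*$, choose $c<0$ with $b_c-a_c=\ell$. By (\ref{ends}), $a_c<a(\ell)$ and $b_c>b(\ell)$. So $b(\ell)-a(\ell)<\ell$, and the solution is unique.
\end{proof}

The theorem covers $g(x)=K-x^2$ with $K>0$, whenever $\E|X_1|^p<\infty$ for some $p>2$. In that case (\ref{square}) gives
\[
a(\ell)=\E\eta^+_\ell-\sqrt{K+\operatorname{Var}\eta^+_\ell},\qquad
b(\ell)=\E\eta^-_\ell+\sqrt{K+\operatorname{Var}\eta^-_\ell}.
\]

For a closed form, let $X$ be compound Poisson with rate $\lambda$ and jump density $e^{-|y|}/2$. Put $\rho=\sqrt{q/(q+\lambda)}$ and $r=(1-\rho)/(1+\rho)$. Then $\E e^{-sM}=\rho(1+s)/(\rho+s)$, so $H$ has no drift and $\Lambda(dy)=\rho^{-1}(1-\rho)e^{-y}dy$.

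All overshoots are standard exponential. After an overshoot, the passage back across the level has mean discount factor $r$, and it misses the interval with probability $e^{-\ell}$. The series for $\pi_\ell$ is therefore geometric, and (\ref{Bl}) becomes
\[
\rho\,B_\ell\{g\}(x)=g(x)-(1-\rho)\int_0^\ell g(x+z)\,\frac{e^{-z}+re^{z-2\ell}}{1-r^2e^{-2\ell}}\,dz .
\]
Let $g$ be even and satisfy the assumptions of the theorem. Setting $x=-b$ and $\ell=2b$, we find $S^*=[-b,b]$, where $b$ is the unique positive root of
\[
g(b)\,(\sinh b+\rho\cosh b)=(1-\rho^2)\int_0^bg(z)\cosh z\,dz .
\]

\section{Conclusion and further development}

For rewards in $\D$, the rule ``stop where the $A$-transform is non-negative'' is valid for every L\'evy process in every dimension. The random variable must be an admissible factor of $X_{e_q}$, and it suffices to fit it to the level sets of the transformed reward. This can always be done.

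Several questions remain. We have proved no rate at which $\kappa_n$ tends to zero in Theorem \ref{main}(iii). We have computed ladder factors for a general process only for half-lines and intervals. Finally, rewards with kinks inside the stopping region need not belong to $\D$, and our existence result does not cover those that do not.

\end{document}
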